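# Socially Fair Centers by a Single Projection

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Fair-Lloyd algorithm of Ghadiri, Samadi and Vempala rests on a structure theorem: for a fixed partition, the centers that minimize the largest average cost of a group are weighted means, and one vector of group weights serves all clusters. We prove this theorem by projecting one point onto one polytope. The proof is self-contained and uses no gradients, subgradients or duality. It applies to any number of groups and allows a group to be absent from a cluster. The line search, the certificate of optimality and the stability guarantee are then recovered in a few lines each.

## 1 Introduction

Lloyd's heuristic for $k$-means [12] alternates between assigning points to centers and moving each center to the mean of its cluster. When the points represent people, a low overall cost can conceal a high cost for one demographic group. *Socially fair* $k$-means, introduced by Ghadiri, Samadi and Vempala [7] and independently by Abbasi, Bhaskara and Venkatasubramanian [1], therefore minimizes the largest average cost of a group.

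This objective couples the centers, since a group that loses in one cluster can be compensated in another. The main structural result of [7] says that the coupling is described by one weight per group. Given the right weights, every center is again a mean. The search for $k$ centers in $\mathbb R^d$ thus becomes a search over a simplex, which for two groups is an interval.

The whole difficulty is to show that the weights exist. In [7] they come from a quoted formula for the subgradients of a maximum, and other routes quote a duality or scalarization theorem. Yet for a single cluster no such tool is needed: a center outside the convex hull of the group means can be projected onto that hull, and every group gains.

<p align="center"><i>Does the argument for one cluster already handle k clusters?</i></p>

### 1.1 Our results

It does. Given centers $C$, replace each data point by the solution it would like best, namely $C$ with that point's own center moved onto it. These solutions form one cluster in $\mathbb R^{kd}$, with $C$ as its center. If $C$ is optimal, it must lie in the convex hull of the group means of this cluster. Its coefficients in that hull are the required weights.

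This proves the structure theorem [7, Theorem 2]. The complete argument is Section 2.1. Its only tool is the Pythagorean inequality for projections, which we also prove. In [7] that inequality is used for a preliminary lemma, before the subgradient analysis begins. Here one application of it replaces both stages.

The later sections recover the accompanying guarantees of [7]. The main proof does not depend on them.

### 1.2 Fair $k$-means: Objective and Notation

Let $U\subset\mathbb R^d$ be a set of $n$ points, covered by nonempty groups $A_1,\dots,A_m$. Fix a partition of $U$ into nonempty clusters $U_1,\dots,U_k$, and let $i(p)$ be the index of the cluster containing $p$. We regard $C=(c_1,\dots,c_k)$ as a point of the Euclidean space $\mathbb R^{kd}$, with *blocks* $c_i\in\mathbb R^d$. The group costs and the fair objective are

$$
f_j(C)=\frac1{|A_j|}\sum_{p\in A_j}\|c_{i(p)}-p\|^2,\qquad F(C)=\max_{j\in[m]}f_j(C).
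$$

Let $\alpha_i^j=|U_i\cap A_j|/|A_j|\in[0,1]$, and let $\mu_i^j$ be the mean of $U_i\cap A_j$. If this set is empty, $\mu_i^j$ is omitted from all sums and convex hulls. The center update of Fair-Lloyd solves

$$
\min\{F(C):C\in K\},\qquad K=\prod_{i=1}^k\operatorname{Conv}(\mu_i^1,\dots,\mu_i^m). \tag{1}
$$

Let $Z$ be the set of all $C$ for which there are weights $\gamma_1,\dots,\gamma_m\ge0$ with sum $1$ such that

$$
\Big(\sum_j\gamma_j\alpha_i^j\Big)\,c_i=\sum_j\gamma_j\alpha_i^j\mu_i^j\qquad\text{for all }i\in[k]. \tag{2}
$$

In [7], equation (2) is divided by the coefficient of $c_i$. The two forms agree whenever the quotient is defined, in particular when every group meets every cluster. Otherwise the undivided form is needed for the theorem to hold (see the Appendix).

Also, [7] writes the group costs as

$$
f_j(C)=\delta_j+\sum_i\alpha_i^j\|c_i-\mu_i^j\|^2,
$$

where $\delta_j$ is the cost of group $j$ when the centers are its own means. This is the same function, by the usual centroid identity: if $\sum_p\omega_p(p-\mu)=0$, then expanding the square gives

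$$
\sum_p\omega_p\|x-p\|^2=\sum_p\omega_p\|\mu-p\|^2+\Big(\sum_p\omega_p\Big)\|x-\mu\|^2. \tag{3}
$$

### 1.3 Related Work

**Fair centers.** The proof in [7] first confines the centers to $K$ by projection. It then combines the subgradient criterion for a minimum, the formula for the subgradients of a maximum, and a computation of partial derivatives. Reddy et al. [14, Appendix G] treat the same update through its Lagrangian dual; obtaining the structure theorem that way calls for strong duality. Approximation algorithms for the full clustering problem appear in [8, 13].

**Multiobjective optimization.** Toure et al. [15] describe the Pareto set of two strictly convex quadratics, and Auger et al. [2, Proposition 3.4] treat any number of them. The latter result implies the structure theorem when all $\alpha_i^j$ are positive. Its proof takes the existence of the weights from the weighted-sum scalarization theorem.

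The argument closest to ours is the common descent direction of Fliege and Svaiter [6] and Désidéri [4], obtained from the shortest vector in the convex hull of the gradients. Our displacement $Q-C$ below is a multiple of that direction, so the direction is not new. Their argument differentiates the objectives and then takes a sufficiently small step. Ours needs neither gradients nor a step size, and the constraint $C\in K$ is preserved automatically.

**Projection and imputation.** The observation that a point outside a convex hull can be moved closer to all points of the hull goes back to Fejér [5]. Kuhn [11] used it in location theory. Filling unobserved coordinates with their current fitted values is a classical device in least squares [9, 10], and has been used for $k$-means with missing data [3]. We borrow it by viewing a data point as an observation of just one of the $k$ blocks. Our contribution is to combine these two ideas so that the structure theorem reduces to its one-cluster case. We know of no earlier proof along these lines.

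## 2 A Geometric Derivation of Fair Centers

### 2.1 Structure of Fair Centers

We begin with the Pythagorean inequality.

**Fact 1.** *Let $H$ be a nonempty compact convex set in a Euclidean space, and let $Q$ be a point of $H$ nearest to a point $C$. Then every $P\in H$ satisfies*
$$\|C-P\|^2-\|Q-P\|^2\ge\|C-Q\|^2 .$$

*Proof.* The left side minus the right side equals $-2a$, where $a=\langle C-Q,P-Q\rangle$. For $0<t\le1$, the point $Q+t(P-Q)$ lies in $H$, and its squared distance from $C$ is $\|C-Q\|^2-2ta+t^2\|P-Q\|^2$. If $a>0$, this is less than $\|C-Q\|^2$ for small $t$. Hence $a\le 0$. ∎

**Theorem 1** (Ghadiri, Samadi and Vempala). *Every minimizer of $F$ over $K$ belongs to $Z$. So does every minimizer of $F$ over $\mathbb R^{kd}$.*

*Proof.* Let $C$ be a minimizer. For $p\in U$, let $C^p\in\mathbb R^{kd}$ be $C$ with the block $c_{i(p)}$ replaced by $p$. A vector is at least as long as any of its blocks, so every $X=(x_1,\dots,x_k)$ satisfies

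$$
\|x_{i(p)}-p\|\le\|X-C^p\|,\qquad\text{with equality for }X=C. \tag{4}
$$

Let $P^j$ be the mean of the points $C^p$ over $p\in A_j$. Its $i$-th block is

$$
(1-\alpha_i^j)\,c_i+\alpha_i^j\mu_i^j. \tag{5}
$$

Let $Q=\sum_j\gamma_jP^j$ be the point of $\operatorname{Conv}(P^1,\dots,P^m)$ nearest to $C$, written as a convex combination. For every $j$,

$$
\begin{aligned}
f_j(C)-f_j(Q)&\ \ge\ \frac1{|A_j|}\sum_{p\in A_j}\Big(\|C-C^p\|^2-\|Q-C^p\|^2\Big)\\
&\ =\ \|C-P^j\|^2-\|Q-P^j\|^2\ \ge\ \|C-Q\|^2 .
\end{aligned}
$$

The first step is (4). The second holds because $\|C-Y\|^2-\|Q-Y\|^2$ is affine in $Y$. The third is Fact 1.

By (5), if $C$ lies in $K$, then so does each $P^j$, and hence so does $Q$. Thus $Q$ is feasible, and the minimality of $C$ forces $Q=C$. By (5) again, the $i$-th block of the equation $C=\sum_j\gamma_jP^j$ is exactly (2). ∎

### 2.2 Line Search for Two Groups

To recognize an optimum within $Z$, we use the standard weak duality bound (compare [14]). It holds for any $m$.

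**Lemma 1.** *Suppose that $C$ and $\gamma$ satisfy (2), and put $w_i=\sum_j\gamma_j\alpha_i^j$. Then for every $X\in\mathbb R^{kd}$,*

$$
F(X)\ \ge\ \sum_j\gamma_jf_j(X)\ =\ \sum_j\gamma_jf_j(C)+\sum_iw_i\|x_i-c_i\|^2 .
$$

*In particular, $C$ minimizes $F$ over $\mathbb R^{kd}$ if every group of positive weight has cost $F(C)$.*

*Proof.* A maximum is at least an average, which gives the inequality. Give each point $p$ the weight $\omega_p=\sum_{j:\,p\in A_j}\gamma_j/|A_j|$. Then $U_i$ has total weight $w_i$, and (2) says that $\sum_{p\in U_i}\omega_p(p-c_i)=0$. Apply (3) to each cluster and add. ∎

Now take two groups $A,B$ with weights $t,1-t$. Write $\alpha_i,\beta_i$ for the fractions of $A,B$ that lie in $U_i$. For a cluster that meets both groups, put

$$
l_i=\|\mu_i^A-\mu_i^B\|,\qquad s_i(t)=\frac{t\alpha_i}{t\alpha_i+(1-t)\beta_i},\qquad c_i(t)=s_i(t)\mu_i^A+(1-s_i(t))\mu_i^B .
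$$

For any other cluster, let $c_i(t)$ be its mean and put $l_i=s_i(t)=0$. Then $C(t)\in K$ is continuous in $t\in[0,1]$ and satisfies (2). Its costs are

$$
f_A=\delta_A+\sum_i\alpha_il_i^2(1-s_i(t))^2,\qquad f_B=\delta_B+\sum_i\beta_il_i^2s_i(t)^2. \tag{6}
$$

Once the coefficients are known, evaluating (6) takes $O(k)$ arithmetic operations.

The line search of [7] is bisection, starting from $[a,b]=[0,1]$. At the midpoint $t$, it sets $a\leftarrow t$ if $f_A>f_B$, sets $b\leftarrow t$ if $f_A<f_B$, and stops if the costs are equal.

**Proposition 1.** *The search stops at, or converges to, a value $t^*$ for which $C(t^*)$ minimizes $F$. With $L=\max_il_i$, its $T$-th midpoint $t_T$ satisfies*
$$F(C(t_T))\le \min F+2nL^2\,2^{-T}.$$

*Proof.* If the search stops, Lemma 1 applies at once. Otherwise the intervals shrink to a point $t^*$. If $t^*>0$, the left endpoint has moved, and from then on $f_A>f_B$ at that endpoint. By continuity, $f_A\ge f_B$ at $t^*$. Likewise, $t^*<1$ gives $f_B\ge f_A$ at $t^*$. So every group of positive weight has the largest cost, and Lemma 1 applies again.

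For a cluster that meets both groups, $\alpha_i,\beta_i\in[1/n,1]$. Therefore

$$
|s_i(t)-s_i(t')|\le\frac{\alpha_i\beta_i}{\min(\alpha_i,\beta_i)^2}\,|t-t'|\le n\,|t-t'| .
$$

Since $\sum_i\alpha_i=\sum_i\beta_i=1$, both costs in (6) are $2nL^2$-Lipschitz in $t$. Finally, $|t_T-t^*|\le2^{-T}$. ∎

The error bound involves neither $k$ nor $d$.

## 3 Guarantees for $m$ Groups

For a nonempty set $S\subseteq[m]$, let $Z_S$ consist of those $C$ that satisfy (2) with weights vanishing outside $S$.

### 3.1 Certificate of Optimality

The next statement contains both inequalities of [7, Theorem 3].

**Corollary 1.** *For every $C\in Z_S$ and every $X\in\mathbb R^{kd}$,*
$$\min_{j\in S}f_j(C)\le\max_{j\in S}f_j(X)\le F(X).$$

*Proof.* Lemma 1 gives $\sum_{j\in S}\gamma_jf_j(C)\le\sum_{j\in S}\gamma_jf_j(X)$, and both sides are weighted averages over $S$. ∎

### 3.2 Stability and Approximability

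**Stability.** At an optimum, the weights can be placed on the worst-off groups, so the certificate is exact there.

**Proposition 2.** *Let $C$ solve (1), and let $S=\{j:f_j(C)=F(C)\}$. Then $C\in Z_S$, and $C$ minimizes $F$ over all of $\mathbb R^{kd}$. If $m=2$, or if every group meets every cluster, then $C$ is the only solution of (1).*

*Proof.* Run the proof of Theorem 1 using only the points $P^j$ with $j\in S$. It yields $Q\in K$ with $f_j(Q)\le f_j(C)-\|C-Q\|^2$ for all $j\in S$. Suppose $Q\ne C$, and move $C$ slightly toward $Q$. The costs of the groups in $S$ strictly decrease by convexity, and the other costs stay below $F(C)$ by continuity. This contradicts optimality. So $Q=C$, which means $C\in Z_S$.

Lemma 1 now reads

$$
F(X)\ge F(C)+\sum_iw_i\|x_i-c_i\|^2\qquad\text{for all }X\in\mathbb R^{kd}.
$$

Hence $C$ is a global minimizer, and any other minimizer agrees with $C$ in each block with $w_i>0$. If every group meets every cluster, this covers all blocks. If $m=2$ and $w_i=0$, then only one group meets $U_i$, so the $i$-th factor of $K$ is a single point. ∎

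In these two cases, then, no group can gain by switching to another optimal solution. This is the stability property of [7].

**Approximability.** The approximation bound of [7] does not use the structure theorem, and we only restate their short argument. Assign each point to its nearest center. Let $\Phi(C)$ be the maximum of the resulting average group costs, and let $g(C)$ be their sum. Then $g$ is a weighted $k$-means objective, and $\Phi\le g\le m\Phi$. If $C$ is a $\rho$-approximation for $g$ and $O$ minimizes $\Phi$, then

$$
\Phi(C)\le g(C)\le\rho\,g(O)\le m\rho\,\Phi(O).
$$

## 4 Discussion

The common weights behind Fair-Lloyd have a geometric meaning: they express an optimal set of centers as a convex combination of the groups' average preferred solutions $P^j$. The proof of Theorem 1 uses optimality only to exclude a feasible point that is strictly better for all groups at once. It therefore applies unchanged to any objective that decreases whenever all group costs decrease, such as an $\ell_q$ norm of the costs or the largest excess $f_j-\delta_j$. Like the original theorem, it concerns the centers for a fixed partition and does not assert that Fair-Lloyd finds an optimal partition.

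## Appendix

The following example shows why (2) must be left undivided when a group may miss a cluster. On the real line, take

$$
U_1=A_1=\{-2,2\},\quad U_2=\{10,11\},\quad U_3=\{20,21\},\quad A_2=\{10,20\},\quad A_3=\{11,21\}.
$$

Here $K=\{0\}\times[10,11]\times[20,21]$. On $K$ we have $f_1=4$ and $f_2,f_3\le1$, so every point of $K$ is optimal.

Consider $C=(0,10,21)$. Equation (2) forces $\gamma_3=0$ for $i=2$, and $\gamma_2=0$ for $i=3$. Thus (2) holds only with $\gamma=(1,0,0)$, and for these weights the quotients for $c_2$ and $c_3$ are $0/0$.

The same example shows that the last assertion of Proposition 2 needs a hypothesis. The optimum $(0,10.5,20.5)$ is better than $C$ for both $A_2$ and $A_3$.
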